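\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{ass}{Assumption}

\begin{document}

\title{A Short Proof of the Landauer Bound for\\ Minimal Molecular Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eckford, Kuznets-Speck, Hinczewski, and Thomas showed that, in their model of a
molecular transmitter made from two dilute ideal solutions, the least free
energy per nat is $kT$. We give a short proof of this theorem, including the
condition for equality. The proof uses one antiderivative and the fact that the
logarithm is increasing.
\end{abstract}

\section{Introduction}

A molecular transmitter can signal by releasing samples of two solutions with
different concentrations. Separating a uniform mixture into two such solutions
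takes work, so each nat that is sent has a price in free energy.

Eckford, Kuznets-Speck, Hinczewski, and Thomas \cite{Eckford18} found this price
for a ``minimal'' system, in which the solutions are ideal and dilute and every
released molecule reaches the receiver. Their Theorem~1 says that the least cost
per nat is the Landauer energy $kT$ \cite{Landauer61}, attained when the sizes
of the two reservoirs are proportional to the frequencies of the two symbols.
Their free energy calculation was later used to study the error rates of
imperfect transmitters \cite{Jing24,Jing25}. Earlier, the entropy of mixing had
been written as a Jensen--Shannon divergence and connected to Landauer's
principle \cite{Paillusson14}. For another class of channels, mutual information
has been shown to bound entropy production from below \cite{Freitas26}.

The proof in \cite{Eckford18} has two cases, according to which reservoir
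empties first. Each case needs a monotonicity lemma, obtained by differentiating
a quotient and expanding in a Taylor series; one of the lemmas also uses the
Leibniz criterion and a further split into cases. The literature on convex
functions offers a second route. Once energy and information are both in closed
form, the bound is an instance of the monotonicity of the Jensen functional in
its weights, due to Dragomir, Pe\v{c}ari\'c, and Persson \cite{Dragomir96} (see
also \cite{Dragomir06}). On that route, one splits the weights into used and
unused parts, applies Jensen's inequality to the regrouped mixture, and examines
its case of equality.

In this paper we prove the theorem (Theorem~\ref{thm:Main} below), under the
assumptions of \cite{Eckford18}, without any of these steps. The idea is to
write the work as an integral over the number of molecules that {\em remain to
be moved}. In this form, one sees by inspection that larger reservoirs cost
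more, and the work never has to be evaluated. The information turns out to be
the same integral, taken for only those molecules that are sent. The model and
the theorem belong to \cite{Eckford18}, and the integral is a variant of known
representations of divergences \cite{Osterreicher93,Reid11}; our contribution is
the argument.

\section{Physical Model and Concepts}

\subsection{Chemical potential}

We adopt the model and notation of \cite{Eckford18}. A {\em low} and a
{\em high} reservoir hold $n_L>0$ and $n_H>0$ molecules, counting both solvent
and solute. Their solute mole fractions are $c_L$ and $c_H$, where
$0<c_L<c_H<1$. We write
\begin{equation}
	m_L = \frac{n_L}{n_L+n_H}
\end{equation}
for the low reservoir's share of the molecules.

The solutions are ideal. Hence, carrying one solute molecule from mole fraction
$x_L$ to mole fraction $x_H$ takes free energy
\begin{equation}
	\label{eqn:Potential}
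	\mu = kT \log \frac{x_H}{x_L} ,
\end{equation}
with $k$ Boltzmann's constant, $T$ the temperature, and $\log$ the natural
logarithm.

\subsection{Landauer's principle}

By Landauer's principle \cite{Landauer61}, erasure costs no less than $kT$ per
nat. The principle gives the constant in Theorem~\ref{thm:Main} its name, but
plays no part in the proof.

\section{Communication model}

\subsection{Minimal molecular communication channel}

In the {\em minimal molecular communication} (MMC) channel, the input $X=0$ or
$X=1$ is sent by drawing a random molecule from the low or high reservoir,
respectively. The output is $Y=1$ for solute and $Y=0$ for solvent. Each draw
uses up a molecule, but is taken to leave the mole fractions unchanged. The
channel is therefore memoryless, with
\begin{equation}
	\Pr(Y=1 \mid X=0) = c_L, \quad \Pr(Y=1 \mid X=1) = c_H .
\end{equation}
Let $p_L = \Pr(X=0)$, with $0<p_L<1$. (If $p_L\in\{0,1\}$ or $c_L=c_H$, no
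information is sent, and there is no energy per nat to consider.)

Transmission ends when either reservoir is empty. As in \cite{Eckford18}, counts
are treated as real numbers, and the symbols occur in the proportions $p_L$ and
$1-p_L$. The number of channel uses is then
\begin{equation}
	N = \min\left\{ \frac{n_L}{p_L}, \frac{n_H}{1-p_L} \right\} ,
\end{equation}
and the numbers of molecules {\em used} from the two reservoirs are
\begin{equation}
	\label{eqn:Used}
	u_L = N p_L \leq n_L, \qquad u_H = N(1-p_L) \leq n_H .
\end{equation}
Both of these are equalities exactly when $n_L/p_L = n_H/(1-p_L)$, that is, when
$m_L=p_L$.

\subsection{Information sent}

The probability of receiving solute is
\begin{equation}
	\label{eqn:W}
	w = p_L c_L + (1-p_L) c_H = \frac{u_L c_L + u_H c_H}{u_L+u_H} .
\end{equation}
With $\mathscr{H}$ the binary entropy in nats, the $N$ channel uses carry
\begin{equation}
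	\label{eqn:ExactInfo}
	N I(X;Y) = N\mathscr{H}(w) - u_L \mathscr{H}(c_L) - u_H \mathscr{H}(c_H) .
\end{equation}
The theorem of \cite{Eckford18} concerns the following regime.
\begin{ass}
	\label{ass:Dilute}
	The solutions are dilute. Accordingly, $\mathscr{H}(x)$ is replaced by
	$x-\phi(x)$, where $\phi(x)=x\log x$, and the reservoir sizes are held
	constant while solute is moved between them.
\end{ass}

After this replacement, the linear terms in (\ref{eqn:ExactInfo}) cancel by
(\ref{eqn:W}), and the total information is
\begin{equation}
	\label{eqn:Info}
	I = u_L \phi(c_L) + u_H \phi(c_H) - N \phi(w) .
\end{equation}

\section{Energy per unit information}

\subsection{Free energy of the reservoirs}

Consider a low and a high reservoir of arbitrary sizes $a,b>0$. They begin at a
common mole fraction, and solute is moved quasistatically from low to high until
they reach $c_L$ and $c_H$. When $s$ solute molecules remain to be moved, the
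mole fractions are
\begin{equation}
	\label{eqn:Path}
	c_L + s/a \qquad \text{and} \qquad c_H - s/b .
\end{equation}
The process starts where these two agree, namely at $s=m$, where
\begin{equation}
	\label{eqn:M}
	m = \frac{c_H-c_L}{1/a+1/b} ;
\end{equation}
their common value there is $(ac_L+bc_H)/(a+b)$. By (\ref{eqn:Potential}), the
work done, in units of $kT$, is
\begin{equation}
	\label{eqn:F}
	F(a,b) = \int_0^{m} \log \frac{c_H - s/b}{c_L + s/a} \, ds .
\end{equation}
In particular, the free energy spent on the transmitter is
\begin{equation}
	\label{eqn:G}
	G = kT\, F(n_L,n_H) .
\end{equation}
This is the integral that defines $G$ in \cite[Sec.~IV-A]{Eckford18}, traversed
in the opposite direction.

\subsection{Minimum energy per nat}

We can now state and prove the main result.

\begin{theorem}[Eckford {\em et al.} \cite{Eckford18}]
	\label{thm:Main}
	Consider the MMC system under Assumption~\ref{ass:Dilute}, with
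	$n_L,n_H>0$, $0<c_L<c_H$, and $0<p_L<1$. Then $G/I \geq kT$, with equality
	if and only if $m_L=p_L$.
\end{theorem}

\begin{IEEEproof}
First, {\em the information is the cost of the molecules used}. Since
$\phi'(x) = 1+\log x$, the integrand in (\ref{eqn:F}) has the antiderivative
\[
	-a\,\phi(c_L+s/a) - b\,\phi(c_H-s/b) .
\]
For $(a,b)=(u_L,u_H)$, both arguments equal $w$ at $s=m$, so
\begin{equation}
	\label{eqn:InfoIsF}
	F(u_L,u_H) = u_L\phi(c_L) + u_H\phi(c_H) - N\phi(w) = I .
\end{equation}

Second, {\em larger reservoirs cost more}. The integrand in (\ref{eqn:F}) is
positive for $0\leq s<m$. Increasing $a$ or $b$ can only raise this integrand,
and it strictly raises the upper limit (\ref{eqn:M}). Thus $F$ is positive and
strictly increasing in each argument, and (\ref{eqn:Used}) gives
\[
	\frac{G}{I} = kT\, \frac{F(n_L,n_H)}{F(u_L,u_H)} \geq kT .
\]
Equality holds if and only if $(u_L,u_H)=(n_L,n_H)$, that is, if and only if
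$m_L=p_L$.
\end{IEEEproof}

Fig.~\ref{fig:Triangles} shows the comparison as an inclusion of triangles.

\begin{figure}
\begin{center}
\begin{tikzpicture}[scale=1,font=\small]
	\fill[gray!30] (0,0.5) -- (3.333,1.333) -- (0,3) -- cycle;
	\draw[->] (0,0) -- (6.6,0) node[right] {$s$};
	\draw[->] (0,0) -- (0,3.5) node[above] {$x$};
	\draw[thick] (0,0.5) -- (6,2) -- (0,3);
	\draw[thick,dashed] (0,3) -- (3.333,1.333);
	\node[left] at (0,0.5) {$c_L$};
	\node[left] at (0,3) {$c_H$};
	\node at (3.9,2.85) {$x=c_H-s/n_H$};
	\node at (4.1,0.9) {$x=c_L+s/n_L$};
	\node at (1.1,1.6) {$I$};
	\node at (3.75,1.92) {$G/kT-I$};
\end{tikzpicture}
\end{center}
\caption{\label{fig:Triangles} The mole fractions (\ref{eqn:Path}) against the
number $s$ of molecules still to be moved, drawn for $m_L<p_L$. The integral of
$1/x$ is $G/kT$ over the large triangle (sizes $n_L,n_H$), and $I$ over the
shaded triangle (sizes $u_L,u_H$). The triangles coincide when $m_L=p_L$.}
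\end{figure}

\section{Discussion and Conclusion}

The proof accounts for the loss caused by a mismatch between reservoirs and
codebook. Reservoirs holding just the molecules that are sent cost exactly $kT$
per nat, whatever the value of $p_L$. Any excess is the cost of making one
reservoir larger than it needed to be.

The same argument applies to ideal solutions that are not dilute, provided that
the work is also computed without Assumption~\ref{ass:Dilute}. Suppose each
solute molecule is exchanged for a solvent molecule, so that the reservoir sizes
are exactly constant. Applying (\ref{eqn:Potential}) to both species, one
exchange costs
\begin{equation}
	kT \log \frac{x_H(1-x_L)}{x_L(1-x_H)}
	= kT \big( \psi'(x_H)-\psi'(x_L) \big) ,
\end{equation}
where $\psi=-\mathscr{H}$. Our proof used only that the integrand is
$\phi'(c_H-s/b)-\phi'(c_L+s/a)$, with $\phi'$ continuous and strictly
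increasing. Since $\psi'(x)=\log(x/(1-x))$ has both properties, we may replace
$\phi$ by $\psi$ throughout. The conclusion of Theorem~\ref{thm:Main} therefore
holds for the exchange work and the exact information (\ref{eqn:ExactInfo}), for
all $0<c_L<c_H<1$.

Both versions retain the other idealizations of \cite{Eckford18}: the channel is
memoryless, no molecule is lost on the way to the receiver, and only the
creation of the reservoirs is charged for.

\end{document}
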